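# A Method with Non-Convex Combination for Stochastic Equilibrium Problems with a Minty Solution: Almost Sure Strong Convergence without Weak Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang, Ping, Cho and Guo proved that an extragradient method with non-convex combination converges strongly to the minimum-norm solution of an equilibrium problem whose bifunction is known exactly and is pseudomonotone, of Lipschitz type and jointly weakly continuous. We give a method, again with two strongly convex programs per iteration, in which each program uses only one unbiased sample of the bifunction. We assume a Minty solution, convexity and lower semicontinuity in the second variable, norm upper semicontinuity in the first, and a local approximate triangle inequality with no prescribed modulus. The samples are convex in the second variable. Their errors have Lipschitz constants with a moment of some order $r>1$ that grows at most polynomially. In a separable Hilbert space the iterates then converge in norm, almost surely, to a solution, which is the minimum-norm solution in the pseudomonotone case. The parameters do not depend on the problem, but past auxiliary points must be stored. For $r=1$ no method can guarantee convergence to the minimum-norm solution.

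*2020 Mathematics Subject Classification.* 47J25, 65K15, 90C33, 62L20.

*Keywords.* Equilibrium problem; Minty solution; stochastic approximation; minimum-norm solution; Hilbert space.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. The equilibrium problem [1] and its dual, or Minty, problem have the solution sets

$$EP(f,C)=\{z\in C: f(z,y)\ge0\ \ \forall y\in C\},\qquad MP(f,C)=\{z\in C: f(y,z)\le 0\ \ \forall y\in C\}.$$

One calls $f$ pseudomonotone if $f(x,y)\ge0$ implies $f(y,x)\le0$. In that case $EP(f,C)\subset MP(f,C)$.

Tran et al. [2] analysed the extragradient method for pseudomonotone bifunctions under Mastroeni's Lipschitz-type condition

$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2,\qquad x,y,z\in C. \tag{1.1}$$

In 2019, Wang et al. [3] added a non-convex combination to that method:

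$$\begin{cases} y_n=\operatorname{argmin}_{y\in C}\{\lambda_nf(x_n,y)+\frac12\|y-x_n\|^2\},\\ t_n=\operatorname{argmin}_{t\in C}\{\lambda_nf(y_n,t)+\frac12\|t-x_n\|^2\},\\ x_{n+1}=P_C[\alpha_n(1-\gamma_n)x_n+(1-\alpha_n)t_n].\end{cases}\tag{1.2}$$

Their main result [3, Theorem 3.1] gives strong convergence to the minimum-norm point of a nonempty $EP(f,C)$. It requires that $f$ be pseudomonotone, satisfy (1.1), be convex and subdifferentiable in the second variable, and be jointly weakly continuous. The step sizes depend on $c_1$ and $c_2$.

When $f$ is known exactly, these hypotheses have been relaxed considerably. Dinh and Kim [4] and Deng et al. [5] use linesearches and replace pseudomonotonicity by $MP(f,C)\ne\emptyset$. In 2026, Dinh et al. [6] obtained strong convergence with neither generalized monotonicity nor joint weak continuity. This is the closest deterministic work known to us. For fixed point problems, Bauschke et al. [7] had shown that projections onto shrinking sets, as in [8], make demiclosedness unnecessary.

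When $f$ is an expectation that can only be sampled, most results concern variational inequalities in $\mathbb R^n$ with finite variance. Iterative Tikhonov regularization converges almost surely to the minimum-norm solution of monotone problems [9, 10]. Stochastic extragradient methods converge under strengthened forms of pseudomonotonicity [11], or for pseudomonotone Lipschitz operators with growing batches [12]. Lipschitz operators under Minty-type conditions are treated in [13, 14, 15], and a linesearch for an unknown Lipschitz constant is given in [16]. The extragradient method that uses one sample for both steps can diverge almost surely, even on a monotone problem [17]. In Hilbert space, almost sure strong convergence to the minimum-norm solution is known for continuous-time stochastic convex minimization [18].

These two lines of work do not combine directly. The deterministic methods rely on cuts that contain $MP(f,C)$, and a cut computed from a sample may exclude every solution. Large batches do not give uniformly accurate data either, because sample means of convex functions need not converge uniformly on balls in infinite dimensions (Example 5.1).

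In this paper no sampled cut is ever imposed. Each constraint $f(y_j,\cdot)\le0$ is sampled again periodically and acts through one scalar multiplier. Under conditions (B1)–(B5) below, Theorem 3.1 gives almost sure norm convergence to a solution. It compares with [3, Theorem 3.1] as follows.

| | Wang et al. [3] | Theorem 3.1 |
|---|---|---|
| Data | exact | exact, or unbiased samples with a moment of order $r>1$ and $H$ separable |
| Monotonicity | pseudomonotone, solvable | a Minty solution exists |
| Triangle defect | global and quadratic | locally uniformly small |
| Continuity | jointly weak | separate semicontinuity in norm |
| Parameters | depend on $c_1,c_2$ | independent of the problem |

In the pseudomonotone case the limit is the same as in [3]. Theorem 3.2 shows that this conclusion is impossible for $r=1$. Our method differs from (1.2), its storage grows with the number of iterations, and we claim no rate of convergence.

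## 2. Preliminaries

Neighbourhoods are taken in $C$ for the norm topology. We impose the following conditions on $f$.

**(B1)** $f(x,x)=0$ for all $x\in C$, and $MP(f,C)\neq\emptyset$.

**(B2)** Every point of $C$ has a neighbourhood $U$ with this property: for each $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that
$$f(x,z)\le f(x,y)+f(y,z)+\varepsilon$$
whenever $x,y,z\in U$ and $\|x-y\|+\|y-z\|\le\delta(\varepsilon)$.

**(B3)** $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$.

**(B4)** $f(\cdot,y)$ is upper semicontinuous in norm for each $y\in C$.

The method sees $f$ only through a function $F(x,y,\xi)$, where $\xi$ is a random element.

**(B5)** Either $F=f$ (exact data), or $H$ is separable and the following hold. The function $F$ is jointly measurable and convex in $y$, with $F(x,x,\xi)=0$ and $\mathbb EF(x,y,\xi)=f(x,y)$. The error $F(x,\cdot,\xi)-f(x,\cdot)$ is Lipschitz on $C$ with constant $(1+\|x\|)^\nu N(x,\xi)$, where $\nu\ge0$, $N$ is measurable, and
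$$\sup_{x\in C}\mathbb E\,N(x,\xi)^r<\infty\quad\text{for some } r\in(1,2].$$

For exact data we put $N=0$, $\nu=0$ and $r=2$. Only the error has to be Lipschitz, not $f(x,\cdot)$ itself.

Condition (B2) is preserved under sums. The first lemma shows that it follows from either of the two regularity hypotheses of [3]. It also shows that (B2) is no restriction when $C=H$.

**Lemma 2.1** *Let $f$ vanish on the diagonal. Each of the following implies (B2):*

(a) *$f$ satisfies (1.1);*

(b) *$f$ is jointly sequentially weakly continuous;*

(c) *every point has a neighbourhood on which $|f(x,y)|\le K\|x-y\|$ for some $K$;*

(d) *$f$ has a real-valued extension to $C\times\Omega$, with $\Omega\supset C$ open and convex, that satisfies (B3) and (B4) with the second variable ranging over $\Omega$.*

*Proof.* Cases (a) and (c) are immediate.

In case (b), let $\{x_i\},\{y_i\}\subset C$ be bounded with $\|x_i-y_i\|\to0$. Every subsequence has a further subsequence along which both converge weakly to one point of $C$. Hence $f(x_i,y_i)\to0$. Thus $f(x,y)\to0$ as $\|x-y\|\to0$, uniformly on bounded sets, and (B2) follows.

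In case (d) we verify (c). If (c) fails at $u$, there are $x_i,y_i\to u$ with $|f(x_i,y_i)|>i\|x_i-y_i\|$. The function $\sup_if(x_i,\cdot)$ is convex and lower semicontinuous, and it is finite on $\Omega$ by (B4). It is therefore continuous on $\Omega$, and so at most some $M>0$ on a ball $B(u,2\rho)\subset\Omega$. For large $i$, the convex function $f(x_i,\cdot)$ is at most $M$ on $B(x_i,\rho)$ and vanishes at the centre. Hence $|f(x_i,y)|\le M\|y-x_i\|/\rho$ on that ball, a contradiction. □

We use (B2) only through the following inequality for chains.

**Lemma 2.2** *Under (B2), every point of $C$ has a neighbourhood $U$ such that for each $\varepsilon>0$ there is $K_\varepsilon>0$ with*
$$f(z_0,z_m)\le\sum_{i=1}^m\big(f(z_{i-1},z_i)+\varepsilon+K_\varepsilon\|z_i-z_{i-1}\|\big)$$
*for all $m\ge1$ and $z_0,\dots,z_m\in U$.*

*Proof.* Call $f(z_0,z_m)-\sum_if(z_{i-1},z_i)$ the defect of the chain. Shrink the neighbourhood in (B2) to diameter at most $\delta(1)/2$. Then every triple in $U$ has defect at most $1$. Fix an integer $L\ge2/\varepsilon$ and put $\delta=\delta(\varepsilon/2)$.

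Consider first a chain with $m\le L$ steps and total length $\ell$. Its defect is the sum of the defects of the triples $(z_0,z_i,z_{i+1})$, $1\le i<m$. This sum is at most $m\varepsilon/2$ if $\ell\le\delta$, and at most $L\le L\ell/\delta$ otherwise.

Now cut an arbitrary chain into $\lceil m/L\rceil$ pieces of at most $L$ steps. The chain formed by the endpoints of the pieces has defect at most $\lceil m/L\rceil-1\le m\varepsilon/2$. Adding the defects proves the claim with $K_\varepsilon=L/\delta$. □

Write $[t]_+=\max\{t,0\}$. The next lemma records the basic inequalities for a proximal step and for a step of Rockafellar's proximal method of multipliers [19].

**Lemma 2.3** *Let $D\subset H$ be nonempty, closed and convex, and let $h:D\to\mathbb R$ be convex and lower semicontinuous. Let $u\in H$, $v\in\mathbb R$, $\lambda>0$ and $z\in D$.*

(a) *If $y$ minimizes $\lambda h+\frac12\|\cdot-u\|^2$ on $D$, then*
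$$2\lambda(h(y)-h(z))\le\|u-z\|^2-\|y-z\|^2-\|y-u\|^2.$$

(b) *If $x$ minimizes $\frac12[v+\lambda h]_+^2+\frac12\|\cdot-u\|^2$ on $D$ and $q=[v+\lambda h(x)]_+$, then for all $s\ge0$,*
$$\|x-z\|^2+(q-s)^2+\|x-u\|^2+(q-v)^2\le\|u-z\|^2+(v-s)^2+2\lambda\big(qh(z)-sh(x)\big).$$

*Proof.* Part (a) expresses the strong convexity of the objective. For (b), compare $x$ with $x+t(z-x)$, use the convexity of $h$ and the monotonicity of $[\cdot]_+^2$, and let $t\downarrow0$. This gives
$$\lambda q(h(z)-h(x))+\langle x-u,z-x\rangle\ge0.$$
The definition of $q$ gives $(q-v-\lambda h(x))(s-q)\ge0$. Add the two inequalities, and use $2\langle x-u,z-x\rangle=\|u-z\|^2-\|x-u\|^2-\|x-z\|^2$ and its scalar analogue. □

**Lemma 2.4** (Abel's inequality) *Let $J$ be a finite interval of integers, and let $\{b_n\}_{n\in J}$ be positive and nondecreasing. If $|\sum_{n\in J'}a_n|\le A$ for every interval $J'\subset J$, then $|\sum_{n\in J}b_na_n|\le A\max_{n\in J}b_n$.*

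**Lemma 2.5** *Let $1<r\le2$ and $\lambda_n>0$ with $\sum\lambda_n^r<\infty$. Let $\{\mathcal F_n\}$ be a filtration, and let $X_n$ be real and $\mathcal F_{n+1}$-measurable with $\sup_n\mathbb E|X_n|^r<\infty$.*

(a) *Almost surely, $\sum\lambda_n^2X_n^2<\infty$.*

(b) *Suppose that $\mathbb E[X_n\mid\mathcal F_n]=0$ and that $\beta_n$ is $\mathcal F_n$-measurable with $\sup_n|\beta_n|<\infty$ almost surely. Then $\sum\lambda_n\beta_nX_n$ converges almost surely.*

*Proof.* The sum $\sum|\lambda_nX_n|^r$ has finite mean and $r\le 2$, which gives (a). Martingale differences $Z_n$ satisfy $\mathbb E|\sum Z_n|^r\le2\sum\mathbb E|Z_n|^r$ by [20]. Hence, for each integer $m$, the martingale with differences $\lambda_n\beta_n\mathbf 1_{\{|\beta_n|\le m\}}X_n$ is bounded in $L^r$ and converges almost surely. Taking the union of the events $\{\sup_n|\beta_n|\le m\}$ gives (b). □

## 3. Main results

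Put $I_k=\{2^k,\dots,2^{k+1}-1\}$ for $k\ge0$. Fix positive integers $j_1,j_2,\dots$ such that

- $j_n\le2^k$ for $n\in I_k$;
- for each $j\ge1$, the set $\{n:j_n=j\}$ is an infinite arithmetic progression.

For example, write $n=2^i(2l+1)$ and take $j_n=2^i+(l\bmod 2^i)$. Then $j$ recurs with period at most $2j^2$.

Let $(\xi_n,\xi_n')$, $n\ge1$, be independent pairs whose components have the law of $\xi$. The two components may be equal or independent. Superscripts denote coordinates in $\ell^2$.

**Algorithm 3.1**

**Initialization** Put $\alpha_n=1/(n+1)$ and $\rho_k=1/j_{k+1}$. Choose a positive nonincreasing sequence $\{\lambda_n\}$ with
$$n\lambda_n\to\infty,\qquad\sum_{n=1}^\infty\lambda_n^r<\infty.\tag{3.1}$$
Take $x_1=y_1\in C$, $q_1=0\in\ell^2$ and $n=1$.

**Step 1** Let $k$ be such that $n\in I_k$. Put
$$D_k=\{y\in C:\|y-x_{2^k}\|\le\rho_k\},\qquad h_n=e^{-\|y_{j_n}\|}F(y_{j_n},\cdot,\xi_n'),\qquad v_n=(1-\alpha_n)q_n^{j_n}.$$

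**Step 2** Compute
$$\begin{cases}y_{n+1}=\operatorname{argmin}\{\lambda_nF(y_n,y,\xi_n)+\frac12\|y-y_n\|^2:y\in D_k\},\\[2pt] x_{n+1}=\operatorname{argmin}\{\frac12[v_n+\lambda_nh_n(x)]_+^2+\frac12\|x-(1-\alpha_n)x_n\|^2:x\in C\}.\end{cases}$$

**Step 3** Put $q_{n+1}^{j_n}=[v_n+\lambda_nh_n(x_{n+1})]_+$ and $q_{n+1}^i=(1-\alpha_n)q_n^i$ for $i\ne j_n$. Increase $n$ by one and return to Step 1.

**Remark 3.1** The choice $\lambda_n=\ln(n+1)/n$ satisfies (3.1) for every $r>1$, so no constant of the problem or of the noise is needed. Both programs are strongly convex, and each contains a single sampled function.

**Remark 3.2** The sequence $\{x_n\}$ seeks the point of least norm that satisfies all the constraints $f(y_j,\cdot)\le0$. The sequence $\{y_n\}$ searches near $x_{2^k}$ for further constraints. Several ingredients are known. The feasibility view of equilibrium problems appears in Iusem and Sosa [21], and the convergence of projections onto nested sets underlies [7, 8]. The update of $(x_n,q_n)$ combines the step of [19] with Halpern's anchoring [22]; see [23] for sampled proximal point methods. The proof of Lemma 3.4 adapts the regret estimate of online convex programming [24].

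Lemmas 3.1–3.4 assume (B1)–(B3) and (B5). They do not use (B4).

Define
$$C_k=\{z\in C:f(y_j,z)\le0\text{ for }j\le2^k\},\qquad C_\infty=\bigcap_kC_k,\qquad p_k=P_{C_k}0,\qquad\bar x=P_{C_\infty}0.$$
These objects occur only in the analysis. The sets are closed, convex and decreasing, and they contain $MP(f,C)$. For $l\ge k$ we have $\|p_l-p_k\|^2\le\|p_l\|^2-\|p_k\|^2$ and $\|p_l\|\le\|\bar x\|$. So $\{p_k\}$ converges to a point of $C_\infty$ of norm at most $\|\bar x\|$. Thus
$$p_k\to\bar x,\qquad\|p_k\|\le\|\bar x\|\le\|p\|\quad\text{for all }p\in MP(f,C).\tag{3.2}$$

Let $\mathcal F_n$ be the completed $\sigma$-field generated by the samples with index less than $n$. By the measurable projection theorem [25, Chapter III], the unique minimizers above are measurable. Hence $x_n,y_n,q_n$ are $\mathcal F_n$-measurable, and so is $p_k$ for $n\in I_k$. The point $\bar x$ depends on the entire future, so it cannot be inserted into a martingale. For this reason we work with $p_k$ on each block $I_k$.

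Put
$$g_j=e^{-\|y_j\|}f(y_j,\cdot),\qquad\phi_n=h_n-g_{j_n},\qquad L_n=N(y_{j_n},\xi_n')\sup_{t\ge0}e^{-t}(1+t)^{\nu+1}.$$
By (B5), $\phi_n$ is $L_n$-Lipschitz, $|\phi_n(z)|\le L_n(1+\|z\|)$, and $\sup_n\mathbb EL_n^r<\infty$. If $z_n\in C$ is $\mathcal F_n$-measurable, then $X_n=\phi_n(z_n)/(1+\|z_n\|)$ has conditional mean zero, and Lemma 2.5 applies to it.

In $H\times\ell^2$, write $w_n=(x_n,q_n)$ and $d_n=w_{n+1}-(1-\alpha_n)w_n$. Let $n\in I_k$ and $z\in C_k$. Since $j_n\le2^k$, we have $h_n(z)\le\phi_n(z)$. Also $q_{n+1}^{j_n}\ge0$ and $|q_{n+1}^{j_n}-v_n|\le\|d_n\|$. Hence
$$2\lambda_nq_{n+1}^{j_n}h_n(z)\le\tfrac12\|d_n\|^2+\delta_n(z),\qquad\text{where }\ \delta_n(z)=2\lambda_nv_n\phi_n(z)+2\lambda_n^2\phi_n(z)^2.$$
Lemma 2.3(b) now gives, for every $s\in\ell^2$ with nonnegative coordinates,
$$\|w_{n+1}-(z,s)\|^2+\tfrac12\|d_n\|^2\le\|(1-\alpha_n)w_n-(z,s)\|^2-2\lambda_ns^{j_n}h_n(x_{n+1})+\delta_n(z).\tag{3.3}$$
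We shall also use the following consequence of (3.1):
$$1/\lambda_{2^{k+1}}=o(2^k).\tag{3.4}$$

**Lemma 3.1** *Almost surely, $\{w_n\}$ and $\{y_n\}$ are bounded and $\sum_n\delta_n$ converges, where $\delta_n=\delta_n(p_k)$ for $n\in I_k$.*

*Proof.* Fix $p\in MP(f,C)$. Put $E_n=\|w_n-(p,0)\|^2$ and $M_n=1+\max_{l\le n}E_l$. By (3.3) with $(z,s)=(p,0)$ and the convexity of the squared norm,
$$E_{n+1}\le\max\{E_n,\|p\|^2\}+\delta_n(p).\tag{3.5}$$
Since $|v_n|\le M_n$, Lemma 2.5 shows that $\sum\delta_n(p)/M_n$ converges almost surely. On such a sample path, choose $n_0$ so that the sum of this series over any finite interval in $[n_0,\infty)$ has modulus at most $1/2$. By Lemma 2.4,
$$\Big|\sum_{l=m}^n\delta_l(p)\Big|\le M_n/2,\qquad n_0\le m\le n.$$

Given $n\ge n_0$, let $m$ be the last index in $[n_0,n]$ with $E_m\le\|p\|^2$, or $m=n_0$ if there is none. Iterating (3.5) from $m$ yields $E_{n+1}\le A+M_n/2$, where $A=\max\{E_{n_0},\|p\|^2\}$. By induction, $M_n\le\max\{M_{n_0},2+2A\}$ for all $n$. So $\{w_n\}$ is bounded. The same holds for $\{y_n\}$, because $\rho_k\le1$.

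Finally, $\{v_n\}$ is almost surely bounded and $\|p_k\|\le\|p\|$. Lemma 2.5 therefore gives the convergence of $\sum\delta_n$. □

From now on, constants and $O$- and $o$-terms may depend on the sample path.

**Lemma 3.2** *Almost surely, $\limsup_{k\to\infty}b_k\le0$, where*
$$b_k=\max_{m\in I_k}\ 2^{-k}\sum_{n=2^k}^m\langle\bar x,\bar x-x_n\rangle.$$

*Proof.* By Lemmas 3.1 and 2.5, almost surely the series with terms
$$\delta_{n,j}=\delta_n+\mathbf 1_{\{j_n=j\}}\big(3\lambda_n^2L_n^2-2\lambda_n\phi_n(x_n)\big)$$
converges for every $j$. Fix a path on which this and Lemma 3.1 hold.

Sum (3.3) over $I_k$ with $(z,s)=(p_k,0)$. Since $\sum_{I_k}\alpha_n\le1$, we get $\sum_{I_k}\|d_n\|^2=O(1)$. As $\|x_{n+1}-x_n\|\le\|d_n\|+\alpha_n\|x_n\|$, it follows that
$$\sum_{n\in I_k}\|x_{n+1}-x_n\|=O(2^{k/2}).\tag{3.6}$$

Suppose that $b_k\ge\theta>0$ for infinitely many $k$, and consider only these $k$. Let $I_k'$ be an initial segment of $I_k$ that attains the maximum. By boundedness, $|I_k'|\ge\theta'2^k$ for some $\theta'>0$. The mean $\hat x_k$ of the points $x_n$, $n\in I'_k$, satisfies $\langle\bar x,\bar x-\hat x_k\rangle\ge\theta$. Passing to a subsequence, we have $\hat x_k\rightharpoonup\hat x\in C$ and
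$$\langle\bar x,\bar x-\hat x\rangle\ge\theta.\tag{3.7}$$
We show that $\hat x\in C_\infty$. This contradicts (3.7), because $\bar x=P_{C_\infty}0$.

Fix $j$ and let $s$ be the $j$-th unit vector of $\ell^2$. If $j_n=j$, then
$$h_n(x_{n+1})\ge g_j(x_{n+1})+\phi_n(x_n)-L_n\|x_{n+1}-x_n\|,$$
$$2\lambda_nL_n\|x_{n+1}-x_n\|\le\tfrac12\|d_n\|^2+3\lambda_n^2L_n^2+\alpha_n^2\|x_n\|^2.$$
Put $U_{k,n}=\|w_n-(p_k,s)\|^2$. By (3.3) there is a constant $K$ such that, for all $k$ and $n\in I_k$,
$$2\lambda_n\mathbf 1_{\{j_n=j\}}g_j(x_{n+1})\le U_{k,n}-U_{k,n+1}+K\alpha_n+\delta_{n,j}.$$
The sums of the right side over subintervals of $I_k$ are bounded in modulus, uniformly in $k$. Divide by $\lambda_n$, sum over $I_k'$, and apply Lemma 2.4 and (3.4). With $J_k=\{n\in I_k':j_n=j\}$, this gives
$$\sum_{n\in J_k}g_j(x_{n+1})\le o(2^k).$$
Let $\tau$ be the period with which $j$ recurs. Then $|J_k|=|I_k'|/\tau+O(1)$. By convexity, the mean $\tilde x_k$ of the points $x_{n+1}$, $n\in J_k$, satisfies $\limsup_kg_j(\tilde x_k)\le0$.

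Split $I_k'$ into groups of $\tau$ consecutive indices, leaving fewer than $\tau$ indices over. For large $k$, each group $\Gamma$ contains exactly one $n\in J_k$, and
$$\Big\|x_{n+1}-\frac1\tau\sum_{l\in\Gamma}x_l\Big\|\le\sum_{l\in\Gamma}\|x_{l+1}-x_l\|.$$
By (3.6) and boundedness, $\|\tilde x_k-\hat x_k\|=O(2^{-k/2})$. Hence $\tilde x_k\rightharpoonup\hat x$. Since $g_j$ is weakly lower semicontinuous by (B3), we obtain $g_j(\hat x)\le0$. As $j$ was arbitrary, $\hat x\in C_\infty$. □

**Lemma 3.3** *Almost surely, $\|x_n-\bar x\|\to0$.*

*Proof.* Put $V_{k,n}=\|w_n-(p_k,0)\|^2$ and $V_n=\|w_n-(\bar x,0)\|^2$. By (3.2) and boundedness, $\sup_n|V_{k,n}-V_n|\to0$ as $k\to\infty$.

Take $(z,s)=(p_k,0)$ in (3.3) and expand the square on the right. For some constant $K$ and all $n\in I_k$,
$$V_{k,n+1}\le(1-\alpha_n)V_{k,n}+2\alpha_n\langle p_k,p_k-x_n\rangle+K\alpha_n^2+\delta_n.$$
Multiplication by $n+1$ gives
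$$(n+1)V_{k,n+1}\le nV_{k,n}+2\langle p_k,p_k-x_n\rangle+K\alpha_n+(n+1)\delta_n.$$
Sum from $2^k$ to $m\in I_k$. By Lemmas 3.1 and 2.4, the last two terms contribute $o(2^k)$. By (3.2), the inner product terms contribute at most $2^{k+1}b_k+o(2^k)$. Both bounds are uniform in $m$. Lemma 3.2 therefore provides numbers $\varepsilon_k\to0$ such that
$$V_{m+1}\le\frac{2^k}{m+1}V_{2^k}+\varepsilon_k,\qquad m\in I_k.\tag{3.8}$$
For $m=2^{k+1}-1$ this reads $V_{2^{k+1}}\le\frac12V_{2^k}+\varepsilon_k$, so $V_{2^k}\to0$. Then (3.8) gives $V_n\to0$. □

**Lemma 3.4** *Almost surely, there is no $z_0\in C$ for which $f(\cdot,z_0)$ is bounded above by a negative constant on a neighbourhood of $\bar x$.*

*Proof.* We first control the noise. Put
$$\chi_n=F(y_n,\cdot,\xi_n)-f(y_n,\cdot),\qquad N_n=N(y_n,\xi_n),\qquad\Lambda_n=(1+\|y_n\|)^\nu N_n.$$
Then $\chi_n$ is $\Lambda_n$-Lipschitz and $\chi_n(y_n)=0$. Let $I_k^\circ=\{2^k+2,\dots,2^{k+1}-1\}$. We claim that almost surely
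$$\sum_n\lambda_n^2(1+\Lambda_n)^2<\infty,\qquad\sum_{n\in I_k^\circ}\chi_n(z)=o(2^k)\quad\text{for every }z\in C.\tag{3.9}$$

The first assertion follows from Lemma 2.5(a) and the boundedness of $\{y_n\}$. The second is trivial for exact data. Otherwise, let $Q$ be a countable dense subset of $C$. Apply Lemma 2.5(b) to $N_n-\mathbb E[N_n\mid\mathcal F_n]$ and, for $z'\in Q$, to
$$X_n=\chi_n(z')/\beta_n,\qquad\beta_n=(1+\|y_n\|)^\nu(1+\|z'-y_n\|).$$
By Lemma 2.4 and (3.4), almost surely $\sum_{I_k^\circ}\Lambda_n=O(2^k)$ and $\sum_{I_k^\circ}\chi_n(z')=o(2^k)$ for all $z'\in Q$. The bound $|\chi_n(z)-\chi_n(z')|\le\Lambda_n\|z-z'\|$ extends the last estimate to every $z\in C$. This proves (3.9), with a null set that does not depend on $z$.

Fix a path on which (3.9) and Lemma 3.3 hold, and suppose that $z_0$ exists. Choose $c>0$ and $\rho\in\{1,\frac12,\frac13,\dots\}$ so that, on $B=\{y\in C:\|y-\bar x\|\le2\rho\}$, we have $f(\cdot,z_0)\le-c$ and the conclusion of Lemma 2.2 holds. Choose $t\in(0,1)$ so that $z=\bar x+t(z_0-\bar x)$ satisfies $\|z-\bar x\|\le\rho/2$.

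There are infinitely many $k\ge2$ with $\rho_k=\rho$ and $\|x_{2^k}-\bar x\|\le\rho/2$. For such $k$ we have $z\in D_k\subset B$. Put $m=2^k+1$ and $m'=2^{k+1}$. The points $y_m,\dots,y_{m'}$ lie in $D_k$, which has diameter at most $2$. Since $\bar x\in C_\infty$,
$$f(y_n,z)\le(1-t)f(y_n,\bar x)+tf(y_n,z_0)\le-tc,\qquad m\le n\le m'.$$

Write $l_n=\|y_{n+1}-y_n\|$. For $m<n<m'$, Lemma 2.3(a) with the test point $z$ gives
$$f(y_n,y_{n+1})\le-tc+\chi_n(z)+\Lambda_nl_n-\frac{l_n^2}{2\lambda_n}+\frac{\|y_n-z\|^2-\|y_{n+1}-z\|^2}{2\lambda_n}.\tag{3.10}$$
For $n=m$, the same lemma with the test point $y_{m'}$ gives
$$f(y_m,y_{m+1})-f(y_m,y_{m'})\le2\Lambda_m+\frac2{\lambda_m}-\frac{l_m^2}{2\lambda_m}.\tag{3.11}$$
On the other hand, Lemma 2.2 with $\varepsilon=tc/2$ gives
$$0\le\sum_{n=m}^{m'-1}\Big(f(y_n,y_{n+1})+\frac{tc}2+K_\varepsilon l_n\Big)-f(y_m,y_{m'}).$$

Insert (3.10) and (3.11) into this inequality. By Lemma 2.4, the last terms of (3.10) sum to at most $2/\lambda_{m'}$. Moreover, $(K_\varepsilon+\Lambda_n)l_n-l_n^2/(2\lambda_n)\le\lambda_n(K_\varepsilon+\Lambda_n)^2/2$. We obtain
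$$\frac{tc}2(2^k-3)\le\sum_{n\in I_k^\circ}\chi_n(z)+\frac1{\lambda_{m'}}\Big(4+2\lambda_m\Lambda_m+\frac12\sum_{n\in I_k}\lambda_n^2(K_\varepsilon+\Lambda_n)^2\Big).$$
By (3.9) and (3.4), the right side is $o(2^k)$. This is a contradiction. □

**Theorem 3.1** *Assume (B1)–(B5). Almost surely, the sequence $\{x_n\}$ of Algorithm 3.1 converges in norm to a point $\bar x\in EP(f,C)$, and*
$$\|\bar x\|\le\|p\|\qquad\text{for all }p\in MP(f,C).$$
*If $EP(f,C)\subset MP(f,C)$, in particular if $f$ is pseudomonotone, then $\bar x$ is the unique point of minimum norm in $EP(f,C)$.*

*Proof.* Lemma 3.3 and (3.2) give the convergence and the norm bound. If $f(\bar x,z_0)<0$ for some $z_0\in C$, then (B4) gives $f(\cdot,z_0)\le\frac12f(\bar x,z_0)$ near $\bar x$. Lemma 3.4 excludes this, so $\bar x\in EP(f,C)$.

If $EP(f,C)\subset MP(f,C)$, then $\bar x\in EP(f,C)\subset C_\infty$. Since $\bar x$ is the unique point of least norm in $C_\infty$, the last assertion follows. □

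**Remark 3.3** The hypotheses of [3, Theorems 3.1 and 3.2] imply (B1)–(B4). Indeed, pseudomonotonicity and solvability give (B1), Lemma 2.1 gives (B2), subdifferentiability gives lower semicontinuity, and joint weak continuity gives (B4). With $F=f$, Theorem 3.1 is a deterministic statement in an arbitrary Hilbert space. It reaches the same limit as [3] on every problem covered there.

We next show that a first moment is not enough for any method. Let $H=\mathbb R$, $C=[0,1]$ and
$$F(x,y,\xi)=\xi(x-y),\tag{3.12}$$
where $\xi$ is real and integrable with $\mathbb E\xi\ge0$. The mean bifunction satisfies all hypotheses of [3], and (B5) holds with $r=1$ and $\nu=0$. The minimum-norm solution is $0$ if $\mathbb E\xi=0$, and it is $1$ if $\mathbb E\xi>0$. The obstruction below is the one found by Dembo and Peres [26] for tests about a mean.

**Theorem 3.2** *Fix positive integers $t_n$ and, for each $n$, a measurable rule that computes $x_n$ from the first $t_n$ independent samples and an independent random seed. There is an integrable law with nonnegative mean for which $\{x_n\}$ does not converge in probability to the minimum-norm solution of (3.12).*

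*Proof.* Suppose that convergence holds for every such law. Put $m_i=2^{-i}$ for odd $i$ and $m_i=0$ for even $i$. Write $\Delta_a$ for the unit mass at $a$. We construct finitely supported laws $\mu_i$ with means $m_i$, starting from $\mu_0=\Delta_0$.

Given $\mu_i$, choose $n_i$, larger than all earlier $n_l$, such that under $\mu_i$ the distance from $x_{n_i}$ to the minimum-norm solution is less than $1/2$ with probability at least $3/4$. Put
$$\varepsilon_i=\frac{2^{-i-3}}{\max_{l\le i}t_{n_l}},\qquad\mu_{i+1}=(1-\varepsilon_i)\mu_i+\varepsilon_i\Delta_{a_i},$$
where $a_i$ is chosen to make the mean equal to $m_{i+1}$. Then $\varepsilon_i|a_i|\le2^{-i}$.

The laws $\mu_i$ converge in total variation to a law $\mu$. Since $\sum\varepsilon_i|a_i|<\infty$, dominated convergence shows that $\mu$ is integrable with mean $\lim m_i=0$. The total variation distance between $\mu$ and $\mu_i$ is at most $\sum_{l\ge i}\varepsilon_l\le1/(4t_{n_i})$. So the corresponding laws of the first $t_{n_i}$ samples are at distance at most $1/4$.

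Under $\mu$ we therefore have $\mathbb P(x_{n_i}>1/2)\ge1/2$ for every odd $i$. The minimum-norm solution for $\mu$ is $0$, a contradiction. □

## 4. Applications

In this section $H$ is separable, unless the data are exact. We call a jointly measurable $H$-valued function $G(x,\xi)$ an *admissible estimator* of a mapping $a:C\to H$ if
$$\mathbb EG(x,\xi)=a(x),\qquad\mathbb E\|G(x,\xi)-a(x)\|^r\le\sigma(1+\|x\|)^{\nu r}$$
for all $x\in C$ and some $r\in(1,2]$ and $\sigma,\nu\ge0$.

Let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. Let $A:C\rightrightarrows H$ be locally bounded with nonempty convex values. Assume that $u_i\to u$, $a_i\in A(u_i)$ and $a_i\rightharpoonup a$ imply $a\in A(u)$.

**Theorem 4.1** *Suppose that some $p\in C$ satisfies $\langle b,p-x\rangle+\varphi(p)-\varphi(x)\le0$ for all $x\in C$ and $b\in A(x)$. Let $G$ be an admissible estimator of a selection $a$ of $A$, and run Algorithm 3.1 with*
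$$F(x,y,\xi)=\langle G(x,\xi),y-x\rangle+\varphi(y)-\varphi(x).$$
*Almost surely, $\{x_n\}$ converges in norm to a point $\bar x$ with $\|\bar x\|\le\|p\|$, and there is $\bar a\in A(\bar x)$ such that*
$$\langle\bar a,z-\bar x\rangle+\varphi(z)-\varphi(\bar x)\ge0\qquad\text{for all }z\in C.$$

*Proof.* The mean bifunction $f$ satisfies (B1), (B3) and (B5). It is the sum of bifunctions of types (c) and (a) in Lemma 2.1, so it satisfies (B2). Lemma 3.3 and (3.2) give the convergence and the norm bound.

Fix $z\in C$. By Lemma 3.4 there are $u_i\to\bar x$ with $f(u_i,z)\ge-1/i$. A subsequence of $\{a(u_i)\}$ converges weakly to a point of $A(\bar x)$. Since $\varphi$ is lower semicontinuous,
$$\max_{b\in A(\bar x)}\{\langle b,z-\bar x\rangle+\varphi(z)-\varphi(\bar x)\}\ge0.$$
The set $A(\bar x)$ is convex and weakly compact. The expression in braces is affine and weakly continuous in $b$, and convex in $z$. By the minimax theorem [27], the infimum over $z$ and the maximum over $b$ can be exchanged. This yields $\bar a$. □

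**Theorem 4.2** *Let $T:C\to C$ be norm continuous with $Fix(T)\neq\emptyset$, and suppose that*
$$\langle x-Tx,x-p\rangle\ge0\qquad\text{for all }x\in C,\ p\in Fix(T).\tag{4.1}$$
*Let $G$ be an admissible estimator of $T$. Then Algorithm 3.1 with $F(x,y,\xi)=\langle x-G(x,\xi),y-x\rangle$ converges in norm, almost surely, to the fixed point of $T$ of minimum norm.*

*Proof.* Here $f(x,y)=\langle x-Tx,y-x\rangle$. Testing with $y=Tx$ shows that $EP(f,C)=Fix(T)$, and (4.1) says that this set lies in $MP(f,C)$. Continuity gives (B4), and it gives (B2) by Lemma 2.1(c). Conditions (B3) and (B5) are clear, so Theorem 3.1 applies. □

**Remark 4.1** The applications in [3, Section 4] concern weakly continuous strict pseudo-contractions that are evaluated exactly. Every continuous pseudo-contraction with a fixed point satisfies (4.1). Theorem 4.2 thus needs neither strictness, weak continuity nor exact values.

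## 5. Examples

The two examples below are analytical. They illustrate the scope of Theorem 3.1.

**Example 5.1** Let $C=H=\ell^2$ with unit vectors $e_i$. Let $\xi$ have independent coordinates, each equal to $0$ or $1$ with probability $1/2$, and let $*$ denote the coordinatewise product. Put $g(x)=1+\min\{1,\sqrt{\|x\|}\}$ and
$$F(x,y,\xi)=g(x)\big(\|\xi*(y-e_1)\|-\|\xi*(x-e_1)\|\big).$$
This random seminorm comes from Shalev-Shwartz et al. [28]. We have $f(x,y)=g(x)(\varphi(y)-\varphi(x))$, where $\varphi(y)=\mathbb E\|\xi*(y-e_1)\|$.

The bifunction $f$ is norm continuous and pseudomonotone, its only solution is $e_1$, and $|f(x,y)|\le2\|x-y\|$. Condition (B5) holds with $N=4$ and $\nu=0$. By Theorem 3.1, $x_n\to e_1$ almost surely. However, three properties fail.

1. *Condition (1.1).* For $y=0$ and $x=z=-te_1$ with $0<t<1$, we have $f(x,z)-f(x,y)-f(y,z)=t^{3/2}/2$, which is not $O(t^2)$.
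2. *Weak upper semicontinuity.* We have $e_i\rightharpoonup0$, while $f(e_i,y)=2(\varphi(y)-\varphi(e_2))$ for all $i\ge2$. This exceeds $f(0,y)$ when $\varphi(y)$ is large.
3. *Uniform convergence of sample means.* For any finite batch, almost surely some coordinate $i$ vanishes in all its samples. The batch mean of $F(e_1,e_1+e_i,\xi)$ is then $0$, whereas $f(e_1,e_1+e_i)=1$.

**Example 5.2** Let $C=H=\mathbb R^2$, write $u=x-(1,1)$, and put
$$a(x)=\sqrt[3]{u_1}\,(-u_2,u_1),\qquad F(x,y,\xi)=\langle a(x)+\xi,y-x\rangle.$$
Let $\xi$ be centred with a finite moment of some order greater than one. Its variance may be infinite.

The mapping $a$ is continuous but not locally Lipschitz. The solutions are the points $(1,t)$, $t\in\mathbb R$, and $f(x,(1,t))=|u_1|^{4/3}(t-1)$. Thus $(1,0)$ is a Minty solution. The solution $(1,2)$ is not a Minty solution, so $f$ is not pseudomonotone. With $\lambda_n=\ln(n+1)/n$, Theorem 3.1 gives almost sure convergence to a solution of norm at most $1$. The limit is therefore $(1,0)$.

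## 6. Conclusion

Under (B1)–(B5), two strongly convex programs per iteration, each using one sample, suffice for almost sure norm convergence to an equilibrium. Pseudomonotonicity serves only to identify the limit as the minimum-norm solution. Joint weak continuity is replaced by separate semicontinuity in norm, and the Lipschitz-type inequality by its local qualitative form (B2). For convergence to the minimum-norm solution, the moment order $r>1$ cannot be lowered to $r=1$. The method stores its past auxiliary points, and its practical efficiency has not been studied here.
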